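# A short proof of the equilibrium theorem for the structured singular value power method

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Packard, Fan and Doyle identified the equilibria of their power method for the complex structured singular value $\mu$ with certain matrix decompositions. They also showed that $\mu$ is the value of an equilibrium, provided that a maximizing eigenvalue is simple and its eigenvectors are nondegenerate. We give a short, self-contained proof of both results. It uses no eigenvalue perturbation theory: the required left eigenvector is a limit of normalized residuals. The same argument shows that every $\mu>0$ is the value of an equilibrium, with no simplicity or nondegeneracy assumption, if the direction of a zero vector may be chosen freely in the equilibrium equations.

## 2 Introduction

The power method of [PacFD] is a standard way to bound $\mu$ from below. Its justification has two parts. Theorem 7.2 of that paper matches equilibria of the iteration with decompositions of a scaled matrix, and Theorem 6.3 supplies a decomposition whose value is $\mu$. For structures without repeated scalar blocks, the latter result goes back to [FanT], and related alignment conditions appear in [DanKL]. The theory is developed further in [PacD], and is extended to real parameters in [YouD].

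The proof in [PacFD] has three main ingredients: analytic perturbation theory for a simple eigenvalue, a lemma on matrices with $W+W^*\le0$, and the theorem of [Doy] that $\mu$ is attained at a structured unitary matrix. A more direct treatment of local maxima is given in [GugRK, Section 3.1], which perturbs individual blocks along straight lines. It too differentiates a simple eigenvalue.

Here we minimize the residual of an eigenvalue equation that has no solution, and we differentiate only norms. One inequality then shows that the limiting residual is a left eigenvector and that it is aligned with the given right eigenvector. Multiplicity plays no part. We also prove Doyle's theorem, by factoring a polynomial in one variable, so that nothing beyond elementary linear algebra and calculus is quoted.

The residual argument adapts McShane's penalty proof of the multiplier rule [McS]; see [BerO] for such rules with a set constraint. A related limit of smallest singular vectors is used in [GnaGPS, Theorem 4] for the Frobenius-norm distance to singularity, under simplicity and nondegeneracy assumptions. Our contribution is the use of the penalty idea to shorten the theory of the power method and to remove hypotheses from it. The results of [PacFD] are recovered in full as Theorems 6.2 and 7.2(a,b).

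## 3 Definitions

Fix a partition of the coordinates of $\mathbb C^n$ into blocks, each declared to be *scalar* or *full*. There may be any number of each type. We write $x_k$ for the $k$th block of a vector $x$. The structure $\mathbf\Delta$ consists of the block diagonal complex matrices that are multiples of the identity on scalar blocks and arbitrary on full blocks. With $\bar\sigma$ denoting the largest singular value, put

$$\mathbf B=\{\Delta\in\mathbf\Delta:\bar\sigma(\Delta)\le1\},\qquad \mathcal Q=\{Q\in\mathbf\Delta:Q^*Q=I\}.$$

The set $\mathbf B$ is compact and convex. Let $\mathcal D$ consist of the positive definite block diagonal matrices that are multiples of the identity on full blocks. Members of $\mathcal D$ commute with members of $\mathbf\Delta$.

For $M\in\mathbb C^{n\times n}$, with $\rho$ denoting the spectral radius, define

$$\mu=\mu_{\mathbf\Delta}(M)=\max_{\Delta\in\mathbf B}\rho(\Delta M).\tag{3.1}$$

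This is the usual reciprocal of $\min\{\bar\sigma(\Delta):\Delta\in\mathbf\Delta,\ \det(I+M\Delta)=0\}$, taken as $0$ if the set is empty. Indeed, $\lambda\neq0$ is an eigenvalue of $\Delta M$ exactly when $I+M(-\Delta/\lambda)$ is singular.

**Definition 3.1** A pair of vectors $(x,y)$ is *aligned* if

$$y_k^*x_k=|y_k^*x_k|\ \text{ on scalar blocks},\qquad y_k^*x_k=\|y_k\|\,\|x_k\|\ \text{ on full blocks}.$$

It is *nondegenerate* if $y_k^*x_k\ne0$ on scalar blocks, and $x_k\neq0$, $y_k\ne0$ on full blocks.

By the equality case of the Cauchy–Schwarz inequality, alignment on a full block means that $x_k$ and $y_k$ are nonnegative multiples of one unit vector.

## 4 Matrix facts

The first lemma is Doyle's theorem [Doy]. The proof is a quantitative form of the familiar Hurwitz argument on an analytic disc.

**Lemma 4.1** *Some $Q\in\mathcal Q$ makes $\mu$ an eigenvalue of $QM$. Hence $\max_{Q\in\mathcal Q}\rho(QM)=\mu$.*

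**Proof:** Take a maximizer $\Delta$ in (3.1), and multiply it by a scalar of modulus one so that $\mu$ is an eigenvalue of $\Delta M$. Blockwise polar decomposition gives $\Delta=QP$, with $Q\in\mathcal Q$, $P\in\mathbf\Delta$ and $0\le P\le I$.

For $|\zeta|\le1$, the matrix $\Delta(\zeta)=Q\,(P+\zeta(I-P))$ lies in $\mathbf B$, since $|t+\zeta(1-t)|\le1$ for $0\le t\le1$. So for $\lambda>\mu$, the polynomial $p(\zeta)=\det(\lambda I-\Delta(\zeta)M)$ has no zero in the closed unit disc. Thus $p(\zeta)=p(0)\prod_j(1-\zeta/\zeta_j)$, with at most $n$ factors and every $|\zeta_j|>1$. Setting $\zeta=1$ gives

$$|\det(\lambda I-QM)|\le2^n\,|\det(\lambda I-\Delta M)|.$$

Let $\lambda\downarrow\mu$ to get $\det(\mu I-QM)=0$. The second claim follows because $\mathcal Q\subset\mathbf B$. ∎

**Lemma 4.2** *A pair $(x,y)$ is aligned and nondegenerate if and only if every $x_k\neq0$ and $y=D^2x$ for some $D\in\mathcal D$.*

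**Proof:** If $y=D^2x$ and $x_k\ne0$, then $y_k^*x_k=\|D_kx_k\|^2>0$, and on a full block $y_k$ is a positive multiple of $x_k$.

Conversely, take $D_k^2=(\|y_k\|/\|x_k\|)I$ on full blocks. On scalar blocks, take the well-known BFGS update of the identity,

$$D_k^2=\frac{y_ky_k^*}{y_k^*x_k}+\Big(I-\frac{x_kx_k^*}{\|x_k\|^2}\Big).$$

This sends $x_k$ to $y_k$. It is positive definite, because both summands are positive semidefinite and no nonzero multiple of $x_k$ is orthogonal to $y_k$. ∎

## 5 Eigenvectors at a local maximum

The next theorem is the central step. The eigenvalue $\beta$ may have any multiplicity.

**Theorem 5.1** *Let $A\in\mathbb C^{n\times n}$ satisfy $Ax=\beta x$, with $\beta>0$ and $x\ne0$. Suppose that $\rho(\Delta A)\le\beta$ for all $\Delta\in\mathbf B$ near $I$. Then there is a unit vector $y$ such that $y^*A=\beta y^*$ and $(x,y)$ is aligned.*

**Proof:** For $\epsilon>0$, let $(\Delta_\epsilon,v_\epsilon)$ minimize

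$$F(\Delta,v)=\|(\beta+\epsilon)v-\Delta Av\|+\|v-x\|^2+\|\Delta-I\|_{\rm F}^2$$

over $\mathbf B\times\mathbb C^n$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. A minimizer exists because $\mathbf B$ is compact and $F\ge\|v-x\|^2$. Since $F(I,x)=\epsilon\|x\|$, we have $(\Delta_\epsilon,v_\epsilon)\to(I,x)$ as $\epsilon\to0$.

For small $\epsilon$, therefore, $v_\epsilon\ne0$ and $\rho(\Delta_\epsilon A)<\beta+\epsilon$. So the residual $r_\epsilon=(\beta+\epsilon)v_\epsilon-\Delta_\epsilon Av_\epsilon$ is nonzero. Along some sequence $\epsilon\to0$, the vectors $y_\epsilon=r_\epsilon/\|r_\epsilon\|$ converge to a unit vector $y$.

Fix $\Delta\in\mathbf B$ and $h\in\mathbb C^n$. Since $\mathbf B$ is convex, the derivative of $F$ at its minimizer in the direction $(\Delta-\Delta_\epsilon,h)$ is nonnegative:

$$\operatorname{Re}\,y_\epsilon^*\big[(\beta+\epsilon)h-\Delta_\epsilon Ah-(\Delta-\Delta_\epsilon)Av_\epsilon\big]+o(1)\ge0.$$

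The term $o(1)$ is the derivative of the two squared norms, which tends to zero because $(\Delta_\epsilon,v_\epsilon)\to(I,x)$. In the limit,

$$\operatorname{Re}\,y^*(\beta I-A)h+\beta\operatorname{Re}\,y^*(I-\Delta)x\ge0.\tag{5.1}$$

Taking $\Delta=I$ and $h$ arbitrary gives $y^*A=\beta y^*$. Taking $h=0$ and $\Delta$ equal to the identity outside block $k$ gives

$$\operatorname{Re}\,y_k^*x_k\ \ge\ \max_{\Delta_k}\operatorname{Re}\,y_k^*\Delta_kx_k=\begin{cases}|y_k^*x_k|&\text{on a scalar block,}\\ \|y_k\|\,\|x_k\|&\text{on a full block.}\end{cases}$$

Since $\operatorname{Re}\,y_k^*x_k\le|y_k^*x_k|\le\|y_k\|\,\|x_k\|$, the pair is aligned. ∎

**Remark:** When $\beta$ is simple and the eigenvectors are nondegenerate, Theorem 5.1 and Lemma 4.2 give [PacFD, Theorem 5.1]. For simple $\beta$, one could also obtain (5.1) from the eigenvalue derivative formula along $(I+t(\Delta-I))A$, in the manner of [GugRK]. The residual makes both that formula and its hypothesis unnecessary.

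## 6 Decomposition

A *decomposition with value* $\beta>0$ is an identity

$$QDMD^{-1}=\beta\xi\xi^*+X,\qquad X\xi=0,\quad \xi^*X=0,\tag{6.1}$$

where $Q\in\mathcal Q$, $D\in\mathcal D$, and $\xi$ is a unit vector with every block nonzero. A suitable $X$ exists exactly when $\xi$ is both a right and a left eigenvector of $QDMD^{-1}$ for $\beta$.

Since $Q$ and $D$ commute, $QDMD^{-1}=D(QM)D^{-1}$. Hence, whenever $y=D^2x$,

$$\left.\begin{aligned}QMx&=\beta x\\ y^*QM&=\beta y^*\end{aligned}\right\}\iff\left\{\begin{aligned}QDMD^{-1}(Dx)&=\beta\,Dx\\ (Dx)^*QDMD^{-1}&=\beta\,(Dx)^*.\end{aligned}\right.\tag{6.2}$$

**Lemma 6.1** *A decomposition with value $\beta>0$ exists if and only if, for some $Q\in\mathcal Q$, the matrix $QM$ has right and left eigenvectors for $\beta$ that form an aligned, nondegenerate pair.*

**Proof:** Use (6.2) and Lemma 4.2. Given a decomposition, take $x=D^{-1}\xi$ and $y=D\xi$. Given the pair, write $y=D^2x$ and take $\xi=Dx/\|Dx\|$. ∎

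We can now prove [PacFD, Theorem 6.3].

**Theorem 6.2** *Let $Q$ maximize $\rho(QM)$ over $\mathcal Q$. Suppose that $\rho(QM)$ is a positive, simple eigenvalue of $QM$, and that its right and left eigenvectors $x,y$ form a nondegenerate pair. Then $\rho(QM)=\mu$, and some $D\in\mathcal D$ satisfies*

$$QDMD^{-1}(Dx)=\mu\,Dx,\qquad x^*D\,QDMD^{-1}=\mu\,x^*D.$$

*In particular, there is a decomposition with value $\mu$.*

**Proof:** Lemma 4.1 gives $\rho(QM)=\mu$. For $\Delta\in\mathbf B$ we have $\Delta Q\in\mathbf B$, so $\rho(\Delta QM)\le\mu$. Thus Theorem 5.1 applies to $A=QM$ and gives a left eigenvector $y'$ with $(x,y')$ aligned. By simplicity, $y'$ is a nonzero multiple of $y$, so this pair is also nondegenerate. Lemma 4.2 gives $y'=D^2x$, and (6.2) finishes the proof. ∎

## 7 Equilibria of the power algorithm

For a nonzero vector or scalar $u$, write $\operatorname{sgn}u=u/\|u\|$. We let $\operatorname{sgn}0$ stand for any vector or scalar of norm one.

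An *equilibrium with value* $\beta>0$ is a quadruple of nonzero vectors $(a,b,z,w)$ satisfying

$$Mb=\beta a,\qquad M^*z=\beta w,\tag{7.1}$$

and, for some choice of any undetermined signs,

$$\begin{aligned}b_k&=q_ka_k,& z_k&=\bar q_kw_k,\quad q_k=\operatorname{sgn}(a_k^*w_k)&&\text{on scalar blocks},\\ b_k&=\|a_k\|\operatorname{sgn}w_k,& z_k&=\|w_k\|\operatorname{sgn}a_k&&\text{on full blocks}.\end{aligned}\tag{7.2}$$

We call the equilibrium *regular* if $\operatorname{sgn}0$ does not occur, that is, if $(a,w)$ is nondegenerate.

Regular equilibria are exactly the solutions of [PacFD, (7.5)] with the side conditions imposed there, written here for any number of blocks. The power algorithm uses these equations to update $a,z,w,b$ in turn, normalizing $a$ and $w$. An equilibrium becomes a fixed point once $(a,b)$ and $(z,w)$ are rescaled to unit length.

**Lemma 7.1** *Let $\beta>0$ and $b,w\neq0$. Then $b,w$ extend to an equilibrium with value $\beta$ if and only if $(b,w)$ is aligned and, for some $Q\in\mathcal Q$,*

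$$QMb=\beta b,\qquad w^*QM=\beta w^*.\tag{7.3}$$

*The equilibrium is regular if and only if $(b,w)$ is nondegenerate.*

**Proof:** We claim that (7.2) holds if and only if $(b,w)$ is aligned and $b=Qa$, $w=Qz$ for some $Q\in\mathcal Q$.

On a scalar block, $Q_k=qI$ with $|q|=1$. Then $w_k^*b_k=q\,w_k^*a_k$ is nonnegative exactly when $q$ is a value of $\operatorname{sgn}(a_k^*w_k)$.

On a full block, both conditions say that there are unit vectors $u,u'$ and numbers $\alpha,\gamma\ge0$ with

$$b_k=\alpha u,\qquad w_k=\gamma u,\qquad a_k=\alpha u',\qquad z_k=\gamma u'.$$

For (7.2), the vectors are $u=\operatorname{sgn}w_k$ and $u'=\operatorname{sgn}a_k$. For the other condition, $u$ is the common direction given by alignment, and $Q_k$ is a unitary matrix with $Q_ku'=u$. This proves the claim.

Substituting $a=Q^*b$ and $z=Q^*w$ turns (7.1) into (7.3). Finally, $\|a_k\|=\|b_k\|$ on every block and $|w_k^*a_k|=|w_k^*b_k|$ on scalar blocks, which gives the last assertion. ∎

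Part (a) of the main theorem is [PacFD, Theorem 7.2], and part (b) is the equilibrium property established there. Part (c) dispenses with the eigenvalue and eigenvector hypotheses.

**Theorem 7.2** *Let $M\in\mathbb C^{n\times n}$, with any structure of complex scalar and full blocks.*

*(a) For each $\beta>0$, a decomposition with value $\beta$ exists if and only if a regular equilibrium with value $\beta$ exists.*

*(b) Under the hypotheses of Theorem 6.2, $\mu$ is the value of a regular equilibrium.*

*(c) Whenever $\mu>0$, it is the value of an equilibrium, not necessarily regular. No equilibrium has a larger value.*

**Proof:** Lemmas 6.1 and 7.1 reduce the two sides of (a) to the same condition. Part (b) follows from (a) and Theorem 6.2.

For (c), Lemma 4.1 gives $Q\in\mathcal Q$ and $b\ne0$ with $QMb=\mu b$. Theorem 5.1, applied to $A=QM$, gives a left eigenvector $w$ with $(b,w)$ aligned. Lemma 7.1 then gives the equilibrium. By (7.3), the value of any equilibrium is an eigenvalue of some $QM$, so it is at most $\mu$. ∎

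**Remarks:**

**7.a** Regularity cannot be asserted in (c). Take a single scalar block and $M=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, so that $\mu=1$. Only $Q=I$ makes $1$ an eigenvalue of $QM$, and the right and left eigenvectors $e_1,e_2$ are orthogonal. So there is neither a decomposition nor a regular equilibrium with value $\mu$. The equilibrium in (c) is $a=b=e_1$, $z=w=e_2$, with $\operatorname{sgn}0=1$.

**7.b** As in [PacFD], the theorem concerns the existence of equilibria. It does not assert that the iteration converges to one with value $\mu$.
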